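# Training Linear Neural Networks: Short Proofs of Non-Local Convergence and Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Eftekhari (2020) showed that gradient flow trains a deep linear network with a one-neuron layer from balanced initializations in an explicit, unbounded set, and bounded the rate of convergence. This paper gives short, self-contained proofs of both results. Convergence follows from two scalar identities, which also determine exactly which balanced initializations succeed, recovering a criterion of Chen et al. (2022). Both regimes of the convergence rate follow from completing one square, with better exponents and under a weaker condition on the spectral gap. The proofs use no landscape analysis, no Łojasiewicz theorem, no avoidance of saddle points and no analytic singular value decomposition.

## 1. Introduction and Overview

Let the columns of $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$ hold $m$ training samples and their labels. A linear network of depth $N$ has weight matrices $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with $d_0=d_x$ and $d_N=d_y$. It sends an input $x$ to $Wx$, where $W:=W_N\cdots W_1$. Writing $W_{\mathbf N}=(W_1,\dots,W_N)$, the training problem is

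$$
\min_{W_{\mathbf N}}\ L_N(W_{\mathbf N}):=\tfrac12\|Y-W_N\cdots W_1X\|_F^2. \tag{1}
$$

This problem is nonconvex, and for $N\ge3$ both the gradient and the Hessian vanish at the origin. Avoiding strict saddle points is therefore not enough for successful training.

The main result of Eftekhari (2020) is that gradient flow nevertheless solves (1), even from far away, when some layer has one neuron. It comes in two parts, a convergence guarantee (Theorem 3.8 there) and a two-regime convergence rate (Theorem 4.4 there). We prove both in full. Our contributions are as follows.

- **Lemma 2.3** in Section 2 reduces gradient flow to an equation for one scalar and two unit vectors. The equation is known. We verify it by substitution, which replaces the general theory behind its earlier derivations.

- **Theorem 3.2** in Section 3 proves convergence. The key is an identity that keeps the flow away from the origin. The theorem contains Theorem 3.8 of Eftekhari (2020), with no exceptional set, and the sharp criterion of Chen et al. (2022) for reaching a global minimizer.

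- **Theorem 4.3** in Section 4 derives both convergence rates from one differential inequality. Theorem 4.4 of Eftekhari (2020), with its original constants, follows as Corollary 4.4.

The only outside facts we use are existence and uniqueness for smooth differential equations, Grönwall's inequality, and the description of the best rank-one approximation of a matrix. The appendices contain the complete proofs.

## 2. Reduction of Gradient Flow

Gradient flow for problem (1) is the system

$$
\dot W_j=-\nabla_{W_j}L_N(W_{\mathbf N}),\qquad 1\le j\le N,\quad t\ge0. \qquad\text{(gradient flow)} \tag{2}
$$

Eftekhari (2020) and Chen et al. (2022) both study (2) through the flow that it induces on the product $W$ (Arora et al., 2018), which involves fractional powers of matrices. They then invoke an analytic singular value decomposition (SVD) of that flow (Arora et al., 2019) and the invariance of its rank. With a one-neuron layer, all three steps can be skipped. We first fix the setting, which is that of Assumption 3.6 in (Eftekhari, 2020).

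**Definition 2.1 (Balanced initialization).** The initialization of (2) is balanced if

$$
W_{j+1}(0)^\top W_{j+1}(0)=W_j(0)W_j(0)^\top,\qquad 1\le j<N. \tag{3}
$$

**Assumption 2.2.** We have $N\ge2$, $\min_j d_j=1$ and $XX^\top=mI$, and the initialization is balanced. The matrix $Z:=YX^\top/m$ is nonzero, and its two largest singular values satisfy $\gamma:=s_{Z,2}/s_Z<1$. (If $Z$ has rank one, then $\gamma=0$.)

Under this assumption, $L_N$ equals $\frac m2\|Z-W\|_F^2$ plus a constant, so (2) reads

$$
\dot W_j=m\,(W_N\cdots W_{j+1})^\top(Z-W)(W_{j-1}\cdots W_1)^\top, \tag{4}
$$

where an empty product is the identity. Let $u_Z,v_Z$ be a leading pair of unit singular vectors of $Z$, and set

$$
Z_1:=s_Zu_Zv_Z^\top. \qquad\text{(target matrix)}
$$

The possible products $W$ are the matrices of rank at most one. Since $\gamma<1$, the unique closest one to $Z$ is $Z_1$ (Eckart & Young, 1936). Hence $W_{\mathbf N}$ is a global minimizer of (1) exactly when $W=Z_1$.

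Throughout, we write

$$
p:=2-\tfrac2N\ge1 .
$$

Dividing $Z$ by $s_Z$, dividing each $W_j$ by $s_Z^{1/N}$, and taking $ms_Z^pt$ as the new time turns (4) into the same equation with

$$
m=s_Z=1. \qquad\text{(normalization)} \tag{5}
$$

*All lemmas and proofs use Assumption 2.2 and normalization (5). The theorems and the corollary are stated in the original units.*

The next lemma, proved in Appendix A, says that the hidden directions of the network never move.

**Lemma 2.3 (Reduced flow).** *Let $W(0)=s_0u_0v_0^\top$, with $s_0>0$ and unit vectors $u_0,v_0$. Then gradient flow exists for all $t\ge0$ and has the form*

$$
W_1=\sigma w_1v^\top,\qquad W_j=\sigma w_jw_{j-1}^\top\ \ (1<j<N),\qquad W_N=\sigma uw_{N-1}^\top, \tag{6}
$$

*where the $w_j$ are constant unit vectors, $u(t),v(t)$ are unit vectors, and $\sigma=s^{1/N}$ with $0<s(t)\le M:=\max(1,s_0)$. In particular, $W=suv^\top$ has rank one. With $\rho:=u^\top Zv$, the triple $(s,u,v)$ starts at $(s_0,u_0,v_0)$ and solves*

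$$
\dot s=Ns^p(\rho-s),\qquad \dot u=s^{p-1}(Zv-\rho u),\qquad \dot v=s^{p-1}(Z^\top u-\rho v). \tag{7}
$$

The equation for $s$ is due to Arora et al. (2019), and those for $u,v$ appear in Appendix J of (Eftekhari, 2020). The alignment of balanced layers is used in (Arora et al., 2018), and the idea of substituting aligned weights into the flow is found in (Saxe et al., 2014).

## 3. Convergence of Gradient Flow

Fix $\alpha\in(\gamma,1)$. Theorem 3.8 in (Eftekhari, 2020) states that, outside a set of Lebesgue measure zero, gradient flow converges to a global minimizer from every balanced initialization whose product $s_0u_0v_0^\top$ satisfies

$$
s_0>(\alpha-\gamma)s_Z,\qquad u_0^\top Z_1v_0>\alpha s_Z. \tag{8}
$$

Its proof obtains a limit from the Łojasiewicz theorem, following Bah et al. (2022). It then excludes strict saddle points and the origin, and classifies the remaining stationary points by a landscape theorem.

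The closest later work is (Chen et al., 2022). Assuming that the nonzero singular values of $Z$ are distinct, they determine the limit for every balanced initialization. They also obtain the existence of the limit from the Łojasiewicz theorem, and identify it along a subsequence of times, using all the singular directions of $Z$.

We need not know in advance that a limit exists, and we track only the leading singular direction. Set

$$
a:=u^\top u_Z,\qquad b:=v^\top v_Z,\qquad c:=ab,\qquad h:=\frac{a+b}2 .
$$

These four numbers lie in $[-1,1]$, as does $\rho$ under (5). The following lemma is proved in Appendix B.

**Lemma 3.1 (Evolution of alignment).** *Along the reduced flow (7),*

$$
|\rho-c|\le\gamma(1-c),\quad\text{and hence}\quad 1-\rho\ge(1-\gamma)(1-c). \tag{9}
$$

*Moreover,*

$$
\dot a=s^{p-1}(b-\rho a),\qquad \dot b=s^{p-1}(a-\rho b), \tag{10}
$$

*and, with $q:=sh^N$,*

$$
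\dot h=s^{p-1}(1-\rho)\,h,\qquad \dot q=Ns^{p-1}(1-s)\,q. \tag{11}
$$

The two identities in (11) explain convergence. Suppose that $h$ starts positive. The second identity shows that $q$ grows whenever $s<1$, whatever the value of $\rho$. Since $s\ge q$, the flow cannot approach the origin. The first identity then drives $h$ to $1$. Appendix C gives the details.

**Theorem 3.2 (Convergence).** *Under Assumption 2.2, let $W(0)=s_0u_0v_0^\top$, with $s_0>0$ and unit vectors $u_0,v_0$. Gradient flow (2) converges to a global minimizer of (1) if and only if*

$$
h_0:=\tfrac12\,(u_0^\top u_Z+v_0^\top v_Z)\ne0 .
$$

*In that case the convergence is exponentially fast. In particular, this holds for every balanced initialization that satisfies (8).*

We add two remarks.

① The absence of an exceptional set matters, because the balanced initializations themselves form a Lebesgue null set in the space of weights.

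② The criterion $h_0\ne0$, the equations (10), and the monotonicity of $|h|$ and $c$ are in (Chen et al., 2022). That work also describes the limits when $h_0=0$, which we do not. Inequality (9) is in Appendix N of (Eftekhari, 2020). What shortens the proof is the identity for $q$, which we have not seen elsewhere.

## 4. Convergence Rate of Gradient Flow

Theorem 4.4 in (Eftekhari, 2020) bounds the error

$$
E(t):=\|Z_1-W(t)\|_F^2
$$

in two regimes. Its proof expands the induced flow in singular bases, estimates the resulting terms with upper and lower bounds on $s$, and splits into cases according to the dominant part of the error. Chen et al. (2022) give rates of a different form, for $1-c$ and $s$ separately, over three stages of the trajectory.

Our argument is scalar. Under (5),

$$
E=s^2-2sc+1=(s-c)^2+(1-c^2). \tag{12}
$$

This decomposition and the invariance of the set (8) are due to Eftekhari (2020). Appendix D proves the invariance directly from Lemma 3.1.

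**Lemma 4.1 (Stable set).** *If (8) holds with $\alpha\in(\gamma,1)$, then for all $t\ge0$,*

$$
c>\alpha,\qquad s>\alpha-\gamma,\qquad \dot c\ge2\alpha(1-\gamma)s^{p-1}(1-c). \tag{13}
$$

Differentiating (12) and completing a square now controls both parts of the error together, see Appendix E.

**Lemma 4.2 (Evolution of error).** *In the setting of Lemma 4.1,*

$$
\dot E\le-s^p\big[N(s-c)^2+\kappa(1-c^2)\big],\qquad \kappa:=2\alpha(1-\gamma)-N\gamma^2. \tag{14}
$$

Suppose that $\kappa>0$, and compare (14) with (12). Since $\kappa\le2\le N$, the bracket is at least $\kappa E$. Thus, by (13),

$$
\dot E\le-\kappa(\alpha-\gamma)^pE\qquad\text{at all times.}
$$

If $s\ge2$, then $(s-c)^2\ge1\ge1-c^2$, so the bracket is at least $NE/2$. Also $s^p\ge2$, and thus

$$
\dot E\le-NE\qquad\text{whenever } s\ge2 .
$$

Integrating these two inequalities and undoing (5) proves the following result.

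**Theorem 4.3 (Convergence rate).** *Under Assumption 2.2, let (8) hold with $\alpha\in(\gamma,1)$, and suppose that $\kappa>0$. Then $W(t)$ has rank one for all $t\ge0$, and*

$$
E(t)\le E(t')\,e^{-ms_Z^p\,\kappa(\alpha-\gamma)^p\,(t-t')},\qquad 0\le t'\le t. \tag{15}
$$

*If the nonzero singular value of $W$ is at least $2s_Z$ throughout $[0,t)$, then also*

$$
E(t)\le E(0)\,e^{-ms_Z^p\,Nt}. \tag{16}
$$

The original statement follows by comparing constants, see Appendix F.

**Corollary 4.4 (Theorem 4.4 in (Eftekhari, 2020)).** *Under Assumption 2.2, fix $\alpha\in(\gamma,1)$ and $\beta>1$, and suppose that*

$$
\mu_1:=N\big((\alpha-\gamma)^p-2\gamma\beta^p\big),\qquad \mu_2:=\alpha(\alpha-\gamma)^p-2\gamma N\beta^p
$$

*are both positive. Let the initialization satisfy (8) and $s_0<\beta s_Z$. Then $W(t)$ has rank one for all $t\ge0$. If $\tau$ is the first time at which its nonzero singular value is at most $\sqrt6\,s_Z$, then*

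$$
E(t)\le
\begin{cases}
E(0)\,e^{-ms_Z^p\,\mu_1t}, & t\le\tau,\\[2pt]
E(\tau)\,e^{-ms_Z^p\,\mu_2(t-\tau)}, & t\ge\tau.
\end{cases} \tag{17}
$$

We close with three remarks.

① Theorem 4.3 needs no upper bound on $s_0$. All terms in (14) share the factor $s^p$, and we estimate this factor only after the bracket is known to be nonnegative.

② For fixed $\alpha$, the condition $\mu_2>0$ requires $\gamma$ to be of order at most $1/N$, whereas $\kappa>0$ allows order $1/\sqrt N$. If $\kappa\le0$, Theorem 3.2 still gives exponential convergence.

③ Like the results they reprove, our arguments require whitened data, exact balancedness and a one-neuron layer. We make no claim about wider networks.

## A. Proof of Lemma 2.3

By (3), all the matrices $W_j(0)$ have the same nonzero singular values. None is zero, and one has a single row or column. So all have rank one and share one singular value. Again by (3), the left singular vector of $W_j(0)$ is, up to sign, the right singular vector of $W_{j+1}(0)$. Choosing signs layer by layer gives (6) at $t=0$. Negating all the vectors, if necessary, gives $(u,v)=(u_0,v_0)$.

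Now solve (7) from $(s_0,u_0,v_0)$. The vector field is smooth for $s>0$ and tangent to the two unit spheres. Since $|\rho|\le1$, we have $\dot s<0$ when $s>1$, so $s\le M$. Then $|\dot s/s|\le NM^{p-1}(1+M)$, so $s$ cannot approach zero in finite time. The solution therefore exists for all $t\ge0$.

Define $W_j(t)$ by (6), with the $w_j$ held fixed. From (7), $\dot\sigma=\sigma^{N-1}(\rho-s)$. Using also $\sigma s^{p-1}=\sigma^{N-1}$, we find

$$
\begin{aligned}
\dot W_1&=\sigma^{N-1}w_1(Z^\top u-sv)^\top,\\
\dot W_j&=\sigma^{N-1}(\rho-s)\,w_jw_{j-1}^\top\qquad(1<j<N),\\
\dot W_N&=\sigma^{N-1}(Zv-su)\,w_{N-1}^\top .
\end{aligned}
$$

These are the right-hand sides of (4), because $W=suv^\top$ and

$$
W_N\cdots W_{j+1}=\sigma^{N-j}uw_j^\top\ \ (j<N),\qquad W_{j-1}\cdots W_1=\sigma^{j-1}w_{j-1}v^\top\ \ (j>1).
$$

The polynomial system (4) has only one solution with the given initialization, so (6) is the gradient flow. ∎

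## B. Proof of Lemma 3.1

The matrix $Z-Z_1$ has spectral norm $\gamma$, and satisfies $(Z-Z_1)v_Z=0$ and $u_Z^\top(Z-Z_1)=0$. Since $c=u^\top Z_1v$,

$$
|\rho-c|=\big|(u-au_Z)^\top(Z-Z_1)(v-bv_Z)\big|\le\gamma\sqrt{(1-a^2)(1-b^2)} .
$$

This gives (9), because $(1-a^2)(1-b^2)=(1-c)^2-(a-b)^2$.

For (10), take the inner products of $\dot u$ with $u_Z$ and of $\dot v$ with $v_Z$ in (7). Averaging the two equations gives $\dot h$. Finally, by the product rule,

$$
\dot q=Ns^{p-1}\big[(\rho-s)+(1-\rho)\big]q=Ns^{p-1}(1-s)\,q. \qquad∎
$$

## C. Proof of Theorem 3.2

If $h_0=0$, then $h\equiv0$ by (11). Hence $\langle W,Z_1\rangle=sab=-sa^2\le0$ at all times, and $W$ does not tend to $Z_1$.

Otherwise, we may assume that $h_0>0$, by negating both $u_0$ and $v_0$ if necessary. Since $\rho\le1$, (11) gives $h_0\le h\le1$. Whenever $q<h_0^N$, we therefore have $s<1$, and so $\dot q>0$. It follows that

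$$
s\ge q\ge\ell:=\min(s_0,1)\,h_0^N>0,\qquad t\ge0 .
$$

Since $c\le h^2\le h$, (9) and (11) now give

$$
\dot h\ge(1-\gamma)\,\ell^{p-1}h_0\,(1-h).
$$

Thus $\|u-u_Z\|_2^2+\|v-v_Z\|_2^2=4(1-h)$ decays exponentially, and so does $1-\rho=u_Z^\top Zv_Z-u^\top Zv$.

To handle $s$, we use the elementary inequality

$$
2xy\le(x+y)^2-x^2. \tag{18}
$$

With $x=s-1$ and $y=\rho-s$, it gives

$$
\frac{d}{dt}(s-1)^2=2Ns^p(s-1)(\rho-s)\le NM^p(1-\rho)^2-N\ell^p(s-1)^2 .
$$

By Grönwall's inequality, $s\to1$ exponentially. By (6), every $W_j$ then converges exponentially, and the product tends to $Z_1$. The limit is therefore a global minimizer.

Finally, (8) implies that $a(0)b(0)>0$, and hence that $h_0\ne0$. ∎

## D. Proof of Lemma 4.1

By (10) and $|\rho|\le1$,

$$
\dot c=s^{p-1}(a^2+b^2-2\rho ab)\ge0,
$$

so $c$ stays above $\alpha$. Using $a^2+b^2\ge2c$ and (9),

$$
\dot c\ge2s^{p-1}c(1-\rho)\ge2\alpha(1-\gamma)s^{p-1}(1-c).
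$$

Also by (9), $\rho\ge c-\gamma>\alpha-\gamma$. Hence $\dot s>0$ whenever $s\le\alpha-\gamma$, and $s$ stays above $\alpha-\gamma$. ∎

## E. Proof of Lemma 4.2

Differentiating (12) and using (7),

$$
\dot E=2Ns^p(s-c)(\rho-s)-2s\dot c .
$$

By (18) with $x=s-c$ and $y=\rho-s$, followed by (9),

$$
2(s-c)(\rho-s)\le\gamma^2(1-c)^2-(s-c)^2 .
$$

Together with the bound on $\dot c$ in (13), this gives

$$
\dot E\le-s^p\big[N(s-c)^2+4\alpha(1-\gamma)(1-c)-N\gamma^2(1-c)^2\big].
$$

Since $0\le c\le1$, we have $(1-c)^2\le1-c^2\le2(1-c)$, and (14) follows. ∎

## F. Proof of Corollary 4.4

Since $(\alpha-\gamma)^p<1<\beta^p$, the hypothesis $\mu_2>0$ implies that $2N\gamma<\alpha$. Each of $2\alpha\gamma$ and $N\gamma^2$ is at most $N\gamma$, so

$$
\kappa\ge2\alpha-2N\gamma>\alpha>0 .
$$

Theorem 4.3 therefore applies, and $\tau$ is finite because $E(t)\to0$.

Before time $\tau$, the singular value exceeds $\sqrt6\,s_Z>2s_Z$. Since $N\ge\mu_1$, (16) gives the first line of (17). Since $\kappa(\alpha-\gamma)^p>\alpha(\alpha-\gamma)^p\ge\mu_2$, (15) with $t'=\tau$ gives the second line. ∎
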